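# Spatially Coherent Matching on Two-Dimensional Lattices

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

## Abstract

Boykov and Huttenlocher proved that spatially coherent matching (SCM), a rule based on morphological dilation, minimizes their approximate MAP energy when the features of the object form a chain. We extend this result to translation-invariant neighborhood systems on the plane lattice, with any finite set of primitive offsets and integer weights, and with the outline of the object charged as a discontinuity. The SCM count has to be corrected by an Euler characteristic. For every image we bound the error of the corrected rule by a topological defect, with an asymptotically sharp constant. The rule is exact when the groups of matchable features have no necks, however many holes they have, provided that the edges of the neighborhood system do not cross or that each group contains a doubled copy of the structuring element. In the continuous limit we extend the no-neck formula for the prescribed curvature problem from Euclidean Jordan domains to every norm, and to domains without necks that have finitely many holes.

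## 1 Introduction

In this paper we study when a maximum a posteriori (MAP) match under a Markov random field (MRF) can be written in closed form. In the recognition framework of Boykov and Huttenlocher [2], each feature of an object is labeled as matched or mismatched, and neighboring features prefer the same label. A minimum cut always finds the best labeling. Theorem 1 of [2] says much more when the features form a chain. For a piecewise approximation of the energy, it suffices to dilate the unmatchable features and count the features that survive. This rule is called *spatially coherent matching* (SCM).

The proof in [2] relies on each matched group having exactly two discontinuities. In two dimensions the best match may round off corners, enclose occluded patches, or cut through narrow passages. Moreover, the larger neighborhoods used in vision [3] give nonplanar graphs. We show that one change to SCM accounts for corners and holes: from the count in each surviving region, subtract its Euler characteristic times the area of the structuring element. Each narrow passage, or *neck*, leaves an error of at most that area. For nonplanar systems, so does each group that contains no doubled structuring element.

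The closest earlier results concern the continuous problem of maximizing area minus a multiple of perimeter over the subsets of a domain. A morphological opening solves this problem for convex domains [7], [5], and convex Cheeger sets have such a description for other norms as well [8]. Curved strips, including closed ones, are treated in [9]. The most general result we know is due to Leonardi, Neumayer and Saracco [10] and Leonardi and Saracco [11]. It covers the Euclidean perimeter in Jordan domains without necks. Our theorem holds on the lattice with no discretization error, allows holes and anisotropy, and bounds the error when necks are present. The optimal value in [10], [11] follows from our bounds in the limit.

The proof draws on several known ideas. The lower bound is a lattice version of the parallel-set inequality of Sz.-Nagy [15], and it dilates one direction at a time, as in [1]. The upper bound uses the polynomial approach to discrete tomography of Hajdu and Tijdeman [6], together with a count of dependencies like that of Stolk and Batenburg [14]. It also uses the principle of Dahmen and Micchelli [4] that certain difference equations are determined by data on a shifted zonotope. We use these tools to bound a cut in a nonplanar graph by a number of holes.

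Section 2 sets up the lattice model. Section 3 describes the corrected rule and proves the main theorem. Section 4 discusses chains, convex sets, sharpness, the unapproximated energy, and the continuous limit.

## 2 The MAP-MRF Framework on a Lattice

In this section we recall the energy of [2] and specify our neighborhood systems. The object is a set $M\subset\mathbb Z^2$ of $m$ features. We fix its location $L$, and $M_L\subseteq M$ denotes the set of features that are matchable there. We use the thresholded likelihood of [2], so a configuration is simply a set $S\subseteq M_L$ of matched features.

### 2.1 Neighborhood Systems

Let $v_1,\dots,v_n$ be primitive, pairwise nonparallel integer vectors with positive integer weights $w_1,\dots,w_n$. Two features are neighbors of weight $w_j$ if they differ by $\pm v_j$. We take $n\ge2$ and return to the chain in Section 4.1. The system is *planar* if $|\det(v_i,v_j)|=1$ for all $i\ne j$, that is, if its edges do not cross. The 4- and 6-neighborhoods are planar, while the 8- and 16-neighborhoods are not.

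We assume that every matchable feature has all $2n$ neighbors in $M$. This holds if the object is surrounded by a frame of features that never match, so that its outline is charged like any other discontinuity.

A *$j$-line* is a line parallel to $v_j$ through a lattice point. A *$j$-run* of $S$ is a maximal sequence $x,x+v_j,x+2v_j,\dots$ in $S$, and $\rho_j(S)$ is the number of $j$-runs. The weighted number of discontinuities is then $b(S)=2\sum_jw_j\rho_j(S)$.

### 2.2 The Energy

The posterior energy of [2] can be written as

$$H_L(S)=\beta_N\,b(S)+h(|S|),\qquad h(x)=h(0)+\beta x(K-x),\tag{1}$$

where $\beta>0$ and $0<K\le m$. Its approximation $\tilde H_L$ replaces $h(x)$ by $h(0)+\beta m(K-x)$ for $x\ge K$. As in Theorem 1 of [2], we assume $\beta_N=R\beta m$ for a positive integer $R$.

Put $k_j=2Rw_j$. For finite subsets of $\mathbb Z^2$ define

$$q(S)=|S|-\sum_jk_j\rho_j(S),\qquad \Phi(X)=\max_{S\subseteq X}q(S).\tag{2}$$

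Thus $q(S)=|S|-Rb(S)$, and $q$ is supermodular because $b$ is a cut function. If $|S|\le K$, then $\tilde H_L(S)\ge h(0)$ and $q(S)\le K$. If $|S|\ge K$, then $\tilde H_L(S)=h(0)-\beta m(q(S)-K)$. Hence

$$\min\tilde H_L=h(0)-\beta m\cdot\max\{0,\ \Phi(M_L)-K\}.\tag{3}$$

### 2.3 The Window

Our structuring element, called the *window*, is the symmetric lattice polygon

$$Z=I_1+\dots+I_n,\qquad I_j=[-Rw_jv_j,\ Rw_jv_j].$$

Let $u_1,\dots,u_k$ be a list containing $k_j/2$ copies of $v_j$ and $k_j/2$ copies of $-v_j$ for each $j$, and write $u_t=\pm v_{j(t)}$. Then $Z=\sum_t[0,u_t]$. We set

$$a=\sum_{s<t}|\det(u_s,u_t)|,\qquad d_j=\sum_s|\det(u_s,v_j)|.\tag{4}$$

We need a standard tiling of $Z$ (see [13]). Choose the signs and order of the offsets so that $\det(v_i,v_j)>0$ for $i<j$, and put $e_j=k_jv_j$. Adding the segments $[0,e_j]$ one at a time shows that a lattice translate of $Z$ is tiled by the parallelograms

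$$Z_{ij}=e_{i+1}+\dots+e_{j-1}+[0,e_i]+[0,e_j],\qquad i<j.\tag{5}$$

In particular $a$ is the area of $Z$. The function $\det(v_j,\cdot)$ maps the tiles having $j$ as an index onto consecutive intervals of total length $d_j$.

Write $\Lambda(C)=C\cap\mathbb Z^2$. Call $y\in\mathbb R^2$ *generic* if it lies on no $j$-line for any $j$. Each tile is a fundamental domain of a sublattice, and its generic translates have no lattice point on their boundaries. Therefore $|\Lambda(y+Z)|=a$ for generic $y$.

## 3 Energy Minimization

In this section we describe the corrected rule and then bound $\Phi(M_L)$ from both sides. A *hole* of a bounded plane set is a bounded component of its complement. The Euler characteristic $\chi$ of an open or compact polygonal set is its number of components minus its number of holes.

### 3.1 The Corrected SCM Rule

The *drawing* $D(S)$ consists of $S$ and the segments joining its neighboring points. The components of $D(M_L)$ divide $M_L$ into *groups*. Different groups contain no neighboring features, so $q$ and $\Phi$ are additive over groups.

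A position $y\in\mathbb R^2$ is *free* for a group $G$ if $\Lambda(y+Z)\subseteq G$. The free positions are what remains of the plane after dilating $\mathbb Z^2\setminus G$ by $Z$. They form a bounded open polygonal set. A *room* of $G$ is a component of this set that contains a lattice point or has a hole. The score of a room $A$ is

$$\operatorname{score}(A)=|\Lambda(A)|-a\cdot\chi(A).$$

The first term is the SCM count of surviving features, and the second is the correction. Taking the rooms of all groups, let

$$T_L=\sum_{\operatorname{score}(A)>0}\operatorname{score}(A),\qquad \tilde S=\bigcup_{\operatorname{score}(A)>0}\Lambda(A+Z).\tag{6}$$

The rule returns $S_L=\tilde S$ if $T_L>K$, and $S_L=\emptyset$ otherwise.

To state the error, let $\eta(G)$ be the number of holes of $D(G)$ that contain a lattice point. Call a finite set $X\subset\mathbb Z^2$ *solid* if the system is planar or if $X\supseteq\Lambda(y+2Z)$ for some $y\in\mathbb R^2$. Put $\epsilon(X)=1$ if $X$ is solid and $\epsilon(X)=0$ otherwise. The *defect* is

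$$\nu_L=\sum_G\nu(G),\qquad \nu(G)=\max\Big\{0,\ \eta(G)-\epsilon(G)+\sum_{A\text{ room of }G}\chi(A)\Big\}.\tag{7}$$

For a solid group with at least one room, the defect counts the extra rooms created by the dilation and the holes destroyed by it. A group is *neck-free* if it has exactly one room and this room has $\eta(G)$ holes, or if it has no room and $\eta(G)=0$.

**Theorem 1** *Under the assumptions of Section 2, for every set of matchable features,*

$$T_L\ \le\ q(\tilde S)\ \le\ \Phi(M_L)\ \le\ T_L+a\,\nu_L,\tag{8}$$

*and*

$$\tilde H_L(S_L)\le\min\tilde H_L+\beta m\,a\,\nu_L.$$

*In particular, suppose that every group is neck-free and that every group with a room is solid. Then $\tilde S$ minimizes $\tilde H_L$ when $T_L>K$, and the empty configuration does so otherwise.*

Five lemmas lead to the theorem. The first two give the lower bound in (8), and the other three give the upper bound.

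### 3.2 The Lower Bound

**Lemma 1** *Let $C$ be a compact polygonal set with $c$ components. Suppose that $\eta$ of its holes each contain a point outside $C+Z$. Then*

$$q(\Lambda(C+Z))\ge|\Lambda(C)|-a(c-\eta).$$

PROOF: Mark such a point in each of the $\eta$ holes. Let $C_0=C$ and $C_t=C_{t-1}+[0,u_t]$. Each $C_t$ has at most $c$ components, and the marked points lie in distinct holes of it. Let $\bar\rho_j(C_t)$ be the total number of components of its intersections with the $j$-lines. We claim that

$$\bar\rho_j(C_t)\le\bar\rho_j(C_{t-1})+(c-\eta)\,|\det(v_j,u_t)|.\tag{9}$$

This is clear if $u_t$ is parallel to $v_j$. Otherwise choose $\phi=\pm\det(v_j,\cdot)$ with $d=\phi(u_t)>0$. The $j$-lines are the sets $\{\phi=i\}$ for $i\in\mathbb Z$. Put

$$X_i=C_{t-1}\cap\{\phi=i\},\qquad Y_i=C_{t-1}\cap\{i-d\le\phi\le i\}.$$

Projection along $u_t$ maps $Y_i$ onto $C_t\cap\{\phi=i\}$, so the latter set has no more components than $Y_i$.

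Let $i$ range over one residue class modulo $d$. Additivity of the Euler characteristic gives

$$\sum_i\chi(Y_i)-\sum_i\chi(X_i)=\chi(C_{t-1}).$$

The holes of the sets $Y_i$ are exactly the holes of $C_{t-1}$ that meet no line of this class. Hence the total number of components of the $Y_i$, minus that of the $X_i$, equals the number of components of $C_{t-1}$ minus the number of its holes that do meet such a line. A marked point $x$ is outside $C_t$, so its hole in $C_{t-1}$ contains $x-[0,u_t]$. This segment meets a line of every class. The difference is therefore at most $c-\eta$, and summing over the $d$ classes proves (9).

On a $j(t)$-line, each component of $C_t$ ends with a half-open translate of $[0,u_t]$ that is disjoint from $C_{t-1}$. This piece contains a lattice point. Together with (9), this gives

$$|\Lambda(C_t)|-|\Lambda(C_{t-1})|\ \ge\ \bar\rho_{j(t)}(C_t)\ \ge\ \bar\rho_{j(t)}(C_k)-(c-\eta)\sum_{s>t}|\det(u_t,u_s)|.$$

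Now sum over $t$, and use (4) and $\rho_j(\Lambda(C_k))\le\bar\rho_j(C_k)$. ■

**Lemma 2** *The configuration $\tilde S$ satisfies $q(\tilde S)\ge T_L$.*

PROOF: Fix a group $G$, and let $O$ be the union of its rooms of positive score. Then $\tilde S\cap G=\Lambda(O+Z)$. Let $C$ be the set of points at $\ell_\infty$-distance at least $\delta$ from the complement of $O$. Since $O$ is open and polygonal, for small $\delta>0$ the set $C$ is a compact polygonal set with the same numbers of components and holes as $O$. For small $\delta$ we also have $\Lambda(C)=\Lambda(O)$ and $\Lambda(C+Z)=\Lambda(O+Z)$.

Each hole of $C$ contains a hole $F$ of $O$. A boundary point of $F$ is not free, so it lies in $x+Z$ for some lattice point $x\notin G$. The connected set $x+Z$ misses $O$. Thus $x\in F$ and $x\notin C+Z$. Lemma 1 now applies with all the holes of $C$, and gives

$$q(\tilde S\cap G)\ge|\Lambda(O)|-a\chi(O).$$

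The right side is the sum of the positive scores in $G$. Sum over the groups. ■

### 3.3 The Upper Bound

We bound $q(S)$ by the dimension of a vector space. Identify a finitely supported function $f:\mathbb Z^2\to\mathbb C$ with the Laurent polynomial $\sum_xf(x)z^x$ in two variables. Choose distinct primes $\pi_1,\dots,\pi_k$, and put

$$p_t=z^{u_t}-\pi_t,\qquad P_j=\prod_{j(t)=j}p_t,\qquad P=\prod_jP_j.$$

The Newton polygon of $P_j$, that is, the convex hull of its support, is $I_j$. Newton polygons add under multiplication.

For finite $S$, let $V(S)$ be the space of all $f$ supported in $S$ such that, for every $j$, the restriction of $f$ to each $j$-run is divisible by $P_j$. The $p_t$ are irreducible, since the $u_t$ are primitive, and no two are associates. So every $f\in V(S)$ is divisible by $P$.

Let $F_t$ be the space of functions $\psi:S\to\mathbb C$ with $\psi(x+u_t)=\pi_t\psi(x)$ whenever $x,x+u_t\in S$. Its dimension is $\rho_{j(t)}(S)$. The restrictions of $f$ to the $j(t)$-runs are all divisible by $p_t$ exactly when $\sum_xf(x)\psi(x)=0$ for all $\psi\in F_t$. Therefore

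$$\dim V(S)=|S|-\dim(F_1+\dots+F_k)\ \ge\ q(S).\tag{10}$$

**Lemma 3** *Let $D\supseteq D(S)$ be a compact set with $\eta$ holes. Then*

$$\dim V(S)\le|\{x\in\mathbb Z^2:\ x+Z\subseteq D\}|+a\eta.$$

PROOF: For $f\in V(S)$ put $g=f/P$ and $g_j=f/P_j$. We may compute $g_j$ by dividing one $j$-run at a time. Comparing Newton polygons then shows that

$$g_j(x)\ne0\quad\text{implies}\quad x+I_j\subseteq D(S).\tag{11}$$

Call a generic point $y$ *null* if $g$ vanishes on $\Lambda(y+Z)$. We claim that if one generic point in a component of $\mathbb R^2\setminus D$ is null, then all of them are. Two such points can be joined within the component by a polygonal path that crosses the $j$-lines, $1\le j\le n$, transversally and one at a time. The set $\Lambda(y+Z)$ is constant between crossings. So consider a crossing of a $j$-line at a point $y\notin D$, and suppose that the path is null just before it.

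Choose $\phi=\pm\det(v_j,\cdot)$ increasing along the path at $y$. The polynomial $P'=P/P_j$ has Newton polygon $Z'=\sum_{i\ne j}I_i$. This set is symmetric and has no edge parallel to $v_j$, so $\phi$ is maximized on it at a single vertex $\xi$. The edges of $y+Z$ that are not parallel to $v_j$ contain no lattice points. Consequently $g$ is already known to vanish on $\Lambda(y+Z)$, except on the leading edge $y+I_j+\xi$.

Let $x+\xi$ be a lattice point of this edge. Then $y\in x+I_j$, so $g_j(x)=0$ by (11). Since $g_j=P'g$, we have

$$0=\sum_{x'\in\Lambda(Z')}P'(x')\,g(x-x').$$

All the points $x-x'$ lie in $y+Z$, and only $x'=-\xi$ gives a point of the leading edge. The coefficient $P'(-\xi)$ is nonzero because $-\xi$ is a vertex of $Z'$. Hence $g(x+\xi)=0$, and the claim follows.

Generic points far from the origin are null. Choose one generic point in each hole of $D$ and require it to be null. This imposes at most $a\eta$ linear conditions on $f$, and it makes every generic point outside $D$ null. If $x+Z\not\subseteq D$, then $x+Z$ contains a generic point $y\notin D$. Then $x\in y+Z$, and so $g(x)=0$. Thus, on a subspace of codimension at most $a\eta$, the injective map $f\mapsto g$ takes values supported in $\{x:x+Z\subseteq D\}$. ■

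**Lemma 4** *We have $q(S)\le\dim V(S)-a$ in each of the following cases:*

*(i) for every $j$, the set $S$ meets $d_j$ consecutive $j$-lines;*

*(ii) the system is planar and $q(S)>0$.*

PROOF: For $s\ne t$, the equations $p_s=p_t=0$ have exactly $|\det(u_s,u_t)|$ solutions in $(\mathbb C\setminus\{0\})^2$. No three of the $p_t$ have a common zero, since an integer relation among three of the $u_t$ would give a multiplicative relation among distinct primes.

Fix $t$ and let $j=j(t)$. Let $\Gamma_t$ be the set of zeros of $p_t$ shared with some $p_s$, $s<t$. Then

$$|\Gamma_t|=\sum_{s<t}|\det(u_s,u_t)|\le d_j.$$

For $\zeta\in\Gamma_t$, the function $x\mapsto\zeta^x$ belongs to $F_t\cap(F_1+\dots+F_{t-1})$. It suffices to show, for each $t$, that these functions are linearly independent on $S$. Indeed, then $\dim\sum_tF_t\le\sum_t\dim F_t-a$, and the equality in (10) gives the lemma.

Complete $u_t$ to a lattice basis $u_t,u'$. For $x=\lambda u_t+\ell u'$ we have $\zeta^x=\pi_t^\lambda\theta^\ell$, where $\theta=\zeta^{u'}$. The numbers $\theta$ are distinct and nonzero, and $\ell$ indexes the $j$-lines. In case (i), independence follows from the Vandermonde determinant.

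In case (ii) the numbers $\theta$ are positive reals. By Descartes' rule of signs, a square matrix $(\theta^\ell)$ with distinct positive $\theta$ and distinct integers $\ell$ is nonsingular. So we only need $S$ to meet at least $d_j$ of the $j$-lines.

By (10) there is a nonzero $f\in V(S)$. Substitute $z^{u_t}=\tau$, where $\tau$ is a new prime chosen so that the result is not identically zero. We get a Laurent polynomial in $z^{u'}$ with at most one term for each $j$-line that meets $S$. By planarity there are exactly $d_j$ factors $p_s$ with $j(s)\ne j$, and each supplies a positive root. These roots are distinct, again because distinct primes satisfy no multiplicative relation. Descartes' rule shows that there are more than $d_j$ terms. ■

**Lemma 5** *If a finite set $X$ contains $\Lambda(y+2Z)$, then some maximizer of $q$ over the subsets of $X$ satisfies condition (i) of Lemma 4.*

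PROOF: A small change of $y$ adds no lattice points to the closed set $y+2Z$, so we may assume that $y$ is generic. Put $Q=\Lambda(y+2Z)$, and tile $y+2Z$ by doubling (5).

Each point of $Q$ lies in exactly one tile, and this tile has two indices. Exactly $2d_j$ consecutive $j$-lines meet $y+2Z$. Each of them meets exactly one tile with index $j$, and has $2k_j$ lattice points in that tile. For $Q'\subseteq Q$, count each point once for each index of its tile. This gives

$$2|Q'|\le\sum_j2k_j\,\rho_j(Q'),$$

with equality for $Q'=Q$. Thus $q(Q')\le0=q(Q)$. If $S$ is a maximizer, supermodularity gives

$$q(S\cup Q)\ge q(S)+q(Q)-q(S\cap Q)\ge q(S).$$

Hence $S\cup Q$ is also a maximizer, and it satisfies (i). ■

PROOF OF THEOREM 1: Fix a group $G$, and let $\sigma(G)$ be its number of free lattice points. Obtain $D$ from $D(G)$ by filling the holes that contain no lattice point. Then $D$ has $\eta(G)$ holes and $\Lambda(D)=G$. In particular, $x+Z\subseteq D$ implies that $x$ is free.

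Apply (10) and Lemma 3 to a maximizer $S\subseteq G$. If $G$ is solid and $\Phi(G)>0$, Lemmas 4 and 5 improve the resulting bound by $a$. In all cases,

$$\Phi(G)\le\max\{0,\ \sigma(G)+a(\eta(G)-\epsilon(G))\}.$$

We have $\sigma(G)=\sum_A(\operatorname{score}(A)+a\chi(A))$, where $A$ ranges over the rooms of $G$. So $\Phi(G)$ is at most $a\nu(G)$ plus the sum of the positive scores in $G$. Summing over the groups and using Lemma 2 proves (8).

If $T_L>K$, then $|\tilde S|\ge q(\tilde S)\ge T_L>K$. Hence, for either outcome of the test,

$$\tilde H_L(S_L)\le h(0)-\beta m\cdot\max\{0,\ T_L-K\}.$$

The energy bound follows from (3) and (8). The hypotheses of the last assertion give $\nu_L=0$. ■

## 4 Discussion of Special Cases

In this section we relate Theorem 1 to earlier results and examine its hypotheses.

### 4.1 Chains and Convex Sets

The chain of [2] is the degenerate case $n=w_1=1$, with positions restricted to a line. (A closed chain can be cut open at an unmatchable feature.) Here $Z=[-R,R]$ and $a=0$. A group of $\ell$ features has a room exactly when $\ell>2R$. This room has score $\ell-2R$, which is the value of $q$ on the group, and its dilation is the whole group. Both the correction and the error term vanish, and the statement becomes Theorem 1 of [2].

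Convex sets have an equally simple test. Let $B_L$ be the set of features $x\in M_L$ with $\Lambda(x+Z)\not\subseteq M_L$.

**Corollary 1** *Suppose that $M_L$ is solid and is the set of lattice points of a convex set. Then $\Phi(M_L)=\max\{0,\ |M_L|-|B_L|-a\}$. Hence some match has smaller energy $\tilde H_L$ than the empty one if and only if $|M_L|-|B_L|>K+a$.*

PROOF: For the upper bound, use Lemmas 3–5 with $D=\operatorname{conv}M_L$. For the lower bound, use Lemma 1 with $C=\operatorname{conv}(M_L\setminus B_L)$ if this set is nonempty. Since $Z$ has lattice vertices, $C+Z\subseteq D$. ■

**Example 1 (Solidity is needed)** Take the offsets $(1,0)$, $(0,1)$ and $v_3=(30,1)$, with $R=w_j=1$, so that $a=128$. Let $M_L=\Lambda([0,12]^2+[0,2v_3])$. Then $|M_L|-|B_L|=121$, and the formula of Corollary 1 would give $\Phi(M_L)=0$. However, $S=\{0,\dots,12\}^2+\{0,v_3,2v_3\}$ has

$$q(S)=507-2(39+39+169)=13.\qquad\square$$

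### 4.2 Groups with Necks

The factor $a$ in (8) cannot be replaced by $\gamma a$ for any constant $\gamma<1$.

**Example 2** Take the 4-neighborhood with unit weights, so that $Z=[-R,R]^2$ and $a=4R^2$. Place $\nu+1$ squares of $N\times N$ features in a row, with $N>4R$ and one column between successive squares. In each such column put a bridge of $2R-1$ consecutive features joining the two squares.

A window that meets a column contains at least $2R$ of its lattice points, so no free window meets a bridge. There are $\nu+1$ rooms, each of score $N^2-4RN>0$, and the defect is $\nu$. The set $\tilde S$ is the union of the squares. Adding a bridge adds $2R-1$ features and one vertical run, and lowers the number of horizontal runs by $2R-1$. Therefore

$$\Phi(M_L)\ge q(\tilde S)+(a-2R-1)\nu,$$

and $(a-2R-1)/a\to1$ as $R\to\infty$. □

### 4.3 The Unapproximated Energy

The energies $H_L$ and $\tilde H_L$ can differ by about $\beta(m-K)^2/4$, whatever the value of $R$. Trying several radii reduces this part of the error to order $\beta m^2/R^2$. Let $q_r$, $\tilde S_r$, $a_r$ and $\nu_r$ denote $q$, $\tilde S$, $a$ and $\nu_L$ computed with an integer $r$ in place of $R$.

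**Corollary 2** *Let $r$ range over the integers with $R/2<r\le\lceil Rm/K\rceil$. The best of the configurations $\emptyset$ and $\tilde S_r$ has energy $H_L$ at most*

$$\min H_L+\frac{4\beta m^2}{R^2}+2\beta m\cdot\max_r a_r\nu_r.$$

PROOF: For $\mu=Rm/r$, equation (1) gives

$$\frac{h(0)-H_L(S)}{\beta}=\mu\,q_r(S)-\frac{(\mu+K)^2}{4}+\Big(|S|-\frac{\mu+K}{2}\Big)^2.\tag{12}$$

If $\emptyset$ is not optimal, then a minimizer $S^*$ has $|S^*|>K$. Thus $\mu^*=2|S^*|-K$ lies in $(K,2m)$. Take $r=\lceil Rm/\mu^*\rceil$, which is in the stated range. Then $0\le\mu^*-\mu<\mu^*/r<4m/R$.

The last term of (12) equals $(\mu^*-\mu)^2/4<4m^2/R^2$ for $S^*$, and it is nonnegative for $\tilde S_r$. Finally, $\mu<2m$, and $q_r(S^*)-q_r(\tilde S_r)\le a_r\nu_r$ by (8). ■

### 4.4 The Continuous Limit

Let $W$ be a plane convex body symmetric about the origin. For a set $E$ of finite perimeter, let $\operatorname{Per}_W(E)$ be the integral over its reduced boundary of the support function of $W$ at the unit normal. Put

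$$J_W(E)=\operatorname{area}(E)-\operatorname{Per}_W(E).$$

We use two standard facts (see [12]). First, $\operatorname{Per}_W$ is lower semicontinuous under convergence in measure. Second, a bounded set $E$ can be approximated, in area and in $\operatorname{Per}_W$, by polygonal regions lying in any given neighborhood of its closure.

**Theorem 2** *Let $\Omega$ be a compact set with $\eta<\infty$ holes. Put $A=\{y:y+W\subseteq\Omega\}$ and $T=\operatorname{area}(A)+(\eta-1)\operatorname{area}(W)$. Then $J_W(E)\le\max\{0,T\}$ for every $E\subseteq\Omega$ of finite perimeter.*

*Suppose also that $A$ is nonempty and connected, and that distinct components of $\mathbb R^2\setminus\Omega$ lie in distinct components of $\mathbb R^2\setminus A$. Then the bound is attained by $A+W$ if $T>0$, and by $\emptyset$ otherwise.*

PROOF: Let $W'\supseteq W$ be a symmetric convex polygon with rational vertices. Such polygons approximate $W$. When $N$ runs through the multiples of a suitable integer, $Z=NW'$ is the window of a lattice system with fixed offsets. Counting lattice points and boundary crossings gives, for every polygonal region $E'$,

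$$N^{-2}q(\Lambda(NE'))\to J_{W'}(E').\tag{13}$$

For the upper bound, suppose that $J_W(E)>0$. Exhaust each component of $\mathbb R^2\setminus\Omega$ by connected open sets whose closures lie in it, including a neighborhood of infinity for the unbounded component. This gives compact neighborhoods $\Omega_i$ decreasing to $\Omega$, each with $\eta$ holes. Fix $i$. Take a polygonal region $E'$ in the interior of $\Omega_i$, and then $W'$, so that $J_{W'}(E')$ is positive and close to $J_W(E)$.

We check condition (i) of Lemma 4 for $S=\Lambda(NE')$. Some component $E''$ of the interior of $E'$ has $J_{W'}(E'')>0$. Put $Y=NE''$, and let $\omega_j$ be the length of the interval $\det(v_j,Y)$. Let $\lambda_jv_j$, with $\lambda_j>0$, be the longest vector parallel to $v_j$ joining two points of the closure of $Y$. Then

$$\omega_j\lambda_j\ \ge\ \operatorname{area}(Y)\ >\ \operatorname{Per}_Z(Y)\ \ge\ \sum_lk_l\omega_l\ \ge\ \lambda_jd_j.$$

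So $\omega_j/d_j>1$, and this ratio does not depend on $N$. Since $E''$ is open and connected, $S$ meets $d_j$ consecutive $j$-lines for large $N$.

For large $N$ we also have $D(S)\subseteq N\Omega_i$. Put $A_i=\{y:y+W\subseteq\Omega_i\}$, which is compact. Lemmas 3 and 4 and (13) give

$$J_{W'}(E')\le\operatorname{area}(A_i)+(\eta-1)\operatorname{area}(W').$$

Let $W'\to W$, then $E'\to E$, and then $i\to\infty$. The sets $A_i$ decrease to $A$, so $J_W(E)\le T$.

For the lower bound, mark a point in each hole of $\Omega$. These points lie in distinct holes of $A$ and outside $A+W$. Let $C$ be the union of the closed squares of a fine grid that meet $A$. Then $C$ is connected, and $C+W'$ misses the marked points if the grid is fine enough and $W'$ is close enough to $W$. Lemma 1 applied to $NC$, together with (13), gives

$$J_W(C+W')\ \ge\ J_{W'}(C+W')\ \ge\ \operatorname{area}(A)+(\eta-1)\operatorname{area}(W').$$

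As the grid is refined and $W'\to W$, the sets $C+W'$ converge in measure to $A+W$. Lower semicontinuity gives $J_W(A+W)\ge T$. ■

Let $W$ be a disc of radius $r$ and $\Omega$ the closure of a Jordan domain with no necks of radius $r$. Then the optimal value is $\max\{0,\operatorname{area}(A)-\pi r^2\}$. This recovers the inner Cheeger formula and the optimality of the opening from [10], [11]. Those papers also identify the maximal and minimal optimizers, which we do not address.

## 5 Conclusion

We have extended the optimality of spatially coherent matching from chains to two-dimensional lattice neighborhoods with primitive offsets, integer weights and a charged outline. The correction to the SCM count depends only on the area of the window and on the topology of what survives the dilation. For the approximate energy of [2], the corrected rule is exact on solid, neck-free groups. On every other input its error is controlled by the defect. The same two bounds give the continuous no-neck formula for every norm and for domains with finitely many holes.

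We have not treated objects whose outline is free of charge, and we report no experiments. The size of the defect in cluttered images remains to be measured.
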